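\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxruled]{algorithm2e}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\gap}{{\footnotesize GAP-BS}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Generalized Assignment with Strategic Bins: A Simple Truthful-in-Expectation $4$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the generalized assignment problem without payments, where values, sizes and capacities are public and each bin privately knows which items it is compatible with.
Fadaei and Bichler gave a truthful-in-expectation $O(\ln(U/L))$-approximation for this model, where $U$ and $L$ bound the value densities, and a $4$-approximation when the density of an item does not depend on the bin.
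We derive both results from one short argument, which gives the factor $4$ for arbitrary densities and so answers their question about a constant factor.
The mechanism is defined by a fixed point and runs in polynomial time on rational input.
Its truthfulness follows from a single comparison of two runs.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A mechanism that cannot charge payments has to provide incentives through the allocation alone.
Under unrestricted preferences, the Gibbard--Satterthwaite theorem leaves little room for this \cite{gibbard,satterthwaite}.
A common response, put forward by Procaccia and Tennenholtz \cite{pt}, is to work in a structured domain and to give up part of the optimal welfare in exchange for truthfulness.

Dughmi and Ghosh \cite{dg} took this approach to the generalized assignment problem (GAP).
In their domain all numbers are public, and each item privately knows the bins it is compatible with.
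Fadaei and Bichler \cite{fb} moved the private information to the bins, which can represent bidders who want several items and have a budget.
We give a simpler proof of their main theorem, with a stronger conclusion.

\subsection{Model}

We use the model \gap\ of \cite{fb}.
There is a set $I$ of $n$ bins and a set $J$ of $m$ items.
The capacities $C_i>0$, the values $v_{ij}\geq 0$ and the sizes $w_{ij}\geq 0$ are public.
The compatible pairs are the edges $E\subseteq I\times J$ of a bipartite graph.
Only bin $i$ knows the set $E_i$ of its own edges, and we write $E_{-i}=E\setminus E_i$.
A mechanism maps the reported graph $E$ to a random assignment $X(E)\in\{0,1\}^{I\times J}$ that uses only edges of $E$.
We require two properties.

\begin{enumerate}[label={\textit{\roman*}.}]
\item (feasibility) In every outcome, $\sum_i X_{ij}\leq 1$ for each item $j$ and $\sum_j w_{ij}X_{ij}\leq C_i$ for each bin $i$.\footnote{The capacity bound is printed as a strict inequality once in \cite{fb}. We follow the feasibility condition and the linear program of that paper.}
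\item (truthfulness in expectation) For every graph $E$, bin $i$ and report $E'_i\subseteq\{i\}\times J$,
\[
\E\Big[\sum_{j:(i,j)\in E_i}v_{ij}X_{ij}(E)\Big]\ \geq\
\E\Big[\sum_{j:(i,j)\in E_i}v_{ij}X_{ij}(E'_i\cup E_{-i})\Big].
\]
\end{enumerate}
We call such a mechanism \emph{truthful}.
It is an \emph{$\alpha$-approximation} if its expected total value $\E[\sum_{i,j}v_{ij}X_{ij}(E)]$ is at least $1/\alpha$ times the value of every feasible assignment on $E$.

\subsection{Discussion About the Assumptions}

The proofs in \cite{fb} treat reports $E'_i\subseteq E_i$, and a footnote there asserts the results for all reports.
Property \textit{ii} is the stronger version: a bin may hide edges and invent edges at the same time.

An edge with $v_{ij}=0$ or $w_{ij}>C_i$ contributes no value to any feasible assignment.
Our mechanism ignores such edges, so we delete them from both true and reported graphs.
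From now on, every edge has $v_{ij}>0$ and $w_{ij}\leq C_i$.

We assume nothing about the \emph{value densities} $v_{ij}/w_{ij}$.
Fadaei and Bichler obtain the factor $4$ for the multiple knapsack problem and, more generally, when each item has one density for all bins \cite[Theorems 3 and 4]{fb}.
For densities in $[L,U]$ they obtain $O(\ln(U/L))$ \cite[Theorem 5]{fb}, and they ask whether a constant is possible.

Two neighboring models have also been studied.
When the items are the agents, Chen, Gravin and Lu \cite{cgl} obtain a constant factor through stable matchings.
An agent there receives at most one edge.
Cembrano, Klimm, Knaack and Merino \cite[Theorem 3.10]{ckkm} consider a multi-demand GAP in which agents own sets of edges and may withhold some of them.
They obtain the factor $O(\log m)$ by a reduction to their mechanism for $b$-matchings.
Our result concerns only the case in which each agent is a bin.

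\subsection{Results and Technique}

We prove that \gap\ has a truthful $4$-approximation mechanism (Theorem \ref{thm:main}).
This implies the three theorems of \cite{fb} just mentioned, where $O(\ln(U/L))$ is read, as it must be, as $O(1+\ln(U/L))$.

The proof in \cite{fb} first treats equal densities.
It follows rejected capacity through a market with two bins and two items, and then applies induction on the number of bins.
Unequal densities are reduced to this case by a random density threshold and a random withdrawal of items.
A further lottery over three mechanisms is used to elicit $U$ and $L$.

We use a different mechanism, which needs none of these steps.
Each bin gets a \emph{target}, and a higher target makes the bin less likely to compete for any given item.
Each item goes to the competing bin that values it most.
We choose the targets so that every bin receives exactly its target in expectation.
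Now suppose a false report raises some targets.
The bins with raised targets compete less, and all other bins compete at least as much as before.
The former bins therefore cannot gain as a group, and truthfulness follows.

Several ingredients come from earlier work.
The plan of rounding a truthful fractional solution, and of bounding its value by duality, is that of \cite{dg,fb}.
The closest relative of our allocation rule is the first-price throttling equilibrium studied by Chen, Kroer and Kumar \cite{ckk}.
There, each budgeted bidder enters all auctions with one probability and the highest entering bid wins; the equilibrium is unique and attains half of the optimal liquid welfare.
Here the probability varies with the density of the edge, which lets us handle sizes that are unrelated to values.
The test that we use for this is a randomized form of Singer's proportional share condition \cite{singer}.
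Summing over the agents who are better off in one of two outcomes is a familiar device in stable matching \cite{rs}.

\section{Generalized Assignment Problem}

The fractional version of \gap\ is the following linear program.
\begin{align}
\text{Maximize}\quad & \textstyle\sum_{i,j}v_{ij}x_{ij} \tag{LP[E]}\\
\text{subject to}\quad & \textstyle\sum_i x_{ij}\leq 1 \quad \forall j\in J,\notag\\
& \textstyle\sum_j w_{ij}x_{ij}\leq C_i \quad \forall i\in I,\notag\\
& x\geq 0,\qquad x_{ij}=0\quad \forall (i,j)\notin E.\notag
\end{align}

By the next lemma, it suffices to find a $2$-approximate solution to LP[E] in such a way that no bin can increase its fractional value by lying.
The lemma is known.
It is obtained in \cite{dg,fb} by randomized meta-rounding, and the Appendix gives a direct proof.

\begin{lemma}\label{lem:round}
For every feasible solution $x$ to LP[E] there is a random feasible assignment $X$ with $\E[X]=x/2$.
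For rational data, its distribution can be computed in polynomial time.
\end{lemma}

\subsection{Balanced Targets}

Each item $j$ ranks the bins by decreasing $v_{ij}$, with ties going to the smaller index.
We write $k\succ_j i$ if $j$ ranks $k$ above $i$.
These rankings do not depend on the reports.

Given targets $z\in\mathbb{R}^n_{\geq 0}$, consider the following experiment.
Draw $\theta$ uniformly from $[0,1]$, and call an edge $(i,j)\in E$ \emph{open} if
\begin{equation}\label{eq:open}
\theta\, v_{ij}\ >\ z_i\,\frac{w_{ij}}{C_i}.
\end{equation}
Give each item to its highest-ranked bin with an open edge, if there is one, regardless of capacities.
Let $x_{ij}(z)$ be the probability that bin $i$ gets item $j$, and let $F_i(z)=\sum_j v_{ij}x_{ij}(z)$ be the expected value of bin $i$.
We call $z$ \emph{balanced} if $F(z)=z$.

\begin{lemma}\label{lem:exist}
Every graph $E$ has balanced targets.
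\end{lemma}
\begin{proof}
Let $q_{ij}$ be the probability that $(i,j)$ is open, with $q_{ij}=0$ outside $E$.
An edge $(i,j)\in E$ is open exactly when $\theta>1-q_{ij}$, and
\begin{equation}\label{eq:formula}
q_{ij}=\max\Big\{0,\,1-\frac{z_iw_{ij}}{C_iv_{ij}}\Big\},\qquad
x_{ij}(z)=\max\Big\{0,\,q_{ij}-\max_{k\succ_j i}q_{kj}\Big\},
\end{equation}
where an empty maximum is $0$.
Thus $F$ is continuous.
It maps the cube $[0,M]^n$ into itself, where $M=\sum_{i,j}v_{ij}$, so it has a fixed point by Brouwer's theorem.
\end{proof}

\begin{algorithm}[ht]
\SetAlgoNoLine
1. Find balanced targets $z$ for the reported graph $E$.

2. \Return the fractional assignment $x=x(z)$.
\caption{GAP with Balanced Targets.}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:approx}
The output of Algorithm \ref{alg:main} is feasible for LP[E] and has at least half of the optimal value.
\end{lemma}
\begin{proof}
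The experiment gives each item to at most one bin, so $\sum_i x_{ij}\leq 1$.
By balance, $\sum_j v_{ij}x_{ij}=z_i$, so a bin with $z_i=0$ gets nothing.
If $z_i>0$, then \eqref{eq:open} gives $w_{ij}\leq C_iv_{ij}/z_i$ whenever $x_{ij}>0$.
Hence $\sum_j w_{ij}x_{ij}\leq (C_i/z_i)\sum_j v_{ij}x_{ij}=C_i$, and $x$ is feasible.

Let $p_j=\sum_i v_{ij}x_{ij}$.
Whenever $(i,j)$ is open, item $j$ goes to a bin that values it at $v_{ij}$ or more.
Therefore
\[
p_j\ \geq\ q_{ij}v_{ij}\ \geq\ v_{ij}-z_i\,\frac{w_{ij}}{C_i}\qquad\forall (i,j)\in E.
\]
For any feasible solution $y$ to LP[E], multiplying by $y_{ij}$ and summing gives
\[
\sum_{i,j}v_{ij}y_{ij}\ \leq\ \sum_j p_j+\sum_i z_i\ =\ 2\sum_{i,j}v_{ij}x_{ij}.\qedhere
\]
\end{proof}

\subsection{Truthful Mechanism for Arbitrary Densities}

\begin{lemma}\label{lem:truth}
Let $x$ and $x'$ be outputs of Algorithm \ref{alg:main} on $E$ and on $E'=E'_i\cup E_{-i}$, where $E'_i$ is any report of bin $i$. Then
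\[
\sum_{j:(i,j)\in E}v_{ij}x'_{ij}\ \leq\ \sum_{j:(i,j)\in E}v_{ij}x_{ij}.
\]
\end{lemma}
\begin{proof}
Let $z$ and $z'$ be the two vectors of balanced targets.
The right side equals $z_i$.
Call the left side $t$, and note that $t\leq z'_i$.
We are done unless $i$ belongs to
\[
K=\{k\in I: z'_k>z_k\},
\]
so assume that it does.
Run the experiment first for $(E,z)$ and then for $(E',z')$, with the same $\theta$.

Suppose the second run gives item $j$ to a bin $k\in K$ with $(k,j)\in E$.
Since $z_k<z'_k$, this edge is also open in the first run.
The first run therefore gives $j$ to a bin $\ell$ with $\ell=k$ or $\ell\succ_j k$, and so $v_{\ell j}\geq v_{kj}$.
We claim that $\ell\in K$.
Otherwise $\ell\succ_j k$, $\ell\neq i$ and $z'_\ell\leq z_\ell$.
Then $(\ell,j)$ belongs to $E'$ and is open in the second run, so $k$ could not have received $j$.

Thus the value that $K$ collects along edges of $E$ in the second run is, item by item, at most the value that $K$ collects in the first run.
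The bins other than $i$ have the same edges in both graphs.
Taking expectations and using balance, we get
\[
t+\sum_{k\in K\setminus\{i\}}z'_k\ \leq\ z_i+\sum_{k\in K\setminus\{i\}}z_k .
\]
Since $z'_k>z_k$ for all $k\in K$, it follows that $t\leq z_i$.
\end{proof}

The lemmas so far suffice for the existence of the mechanism.
The next one is used only for its running time, and is proved in the Appendix.

\begin{lemma}\label{lem:time}
The balanced targets are unique.
For rational data they are rational and can be computed exactly in polynomial time.
\end{lemma}

\begin{theorem}\label{thm:main}
\gap\ has a $4$-approximation mechanism that is always feasible and is truthful in expectation, for arbitrary value densities and arbitrary false reports of edges.
For rational data, its distribution over assignments can be computed in polynomial time.
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg:main} and round its output $x$ by Lemma \ref{lem:round}.
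The resulting assignment $X$ is feasible, and $\E[X]=x/2$ for every reported graph.
Hence Lemma \ref{lem:truth} gives property \textit{ii}.
By Lemma \ref{lem:approx}, the expected total value is at least a quarter of the optimum of LP[E], which bounds the value of every feasible assignment.
The running time follows from Lemmas \ref{lem:round} and \ref{lem:time} and formula \eqref{eq:formula}.
\end{proof}

The factor $4$ is exact for this mechanism.
With one bin, one item and $v_{11}=w_{11}=C_1=1$, the balanced target is $1/2$, and the item is assigned with probability $1/4$.
We do not know the best factor for truthful mechanisms in general.
The lower bound given in \cite{dg,fb} is about $1.09$.

\appendix
\section{}

The rounding uses the slots of Shmoys and Tardos \cite{st}, split into two feasible parts as in \cite{ck}.
We need the Birkhoff--von Neumann theorem in the following form (see \cite{schrijver}).
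A nonnegative matrix whose row and column sums are at most $1$ is a convex combination of incidence matrices of matchings.
For a rational matrix, such a combination can be found in polynomial time.

\begin{proof}[Proof of Lemma \ref{lem:round}]
For each bin $i$, place the items on $[0,m)$ as consecutive intervals of lengths $x_{ij}$, starting at $0$ and in nonincreasing order of $w_{ij}$.
For $s=1,\dots,m$, call $[s-1,s)$ the \emph{slot} $(i,s)$, and let $y_{j,(i,s)}$ be the length of its overlap with the interval of item $j$.
The row and column sums of $y$ are at most $1$.
So there is a random matching of items to slots with expectation $y$.
It matches item $j$ to some slot of bin $i$ with probability $x_{ij}$.

If $j$ is matched to $(i,s+1)$ with $s\geq1$, then slot $(i,s)$ is completely covered by items of size at least $w_{ij}$.
Hence $w_{ij}\leq\sum_{h\in J}w_{ih}\,y_{h,(i,s)}$.
Summing over $s$, the items matched to slots $2,\dots,m$ of bin $i$ have total size at most $\sum_h w_{ih}x_{ih}\leq C_i$.
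An item matched to slot $(i,1)$ fits on its own, since every edge has $w_{ij}\leq C_i$.
Toss a fair coin, and keep either the items in first slots or the items in all other slots.
The result is feasible and has expectation $x/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:time}]
The balanced targets are the fixed points of
\[
H(z)=\frac{mz+F(z)}{m+1}.
\]
We show that $H$ is a contraction, by a monotonicity argument in the style of Crandall and Tartar \cite{ct}.
Raise one target $z_i$ by $\delta>0$.
This can only close edges of bin $i$.
So no $F_k$ with $k\neq i$ decreases, and $\sum_k F_k$ does not increase.
By \eqref{eq:formula}, each term $v_{ij}x_{ij}(z)$ with $(i,j)\in E$ drops by at most $\delta w_{ij}/C_i\leq\delta$, so $F_i$ drops by at most $m\delta$.
Therefore no coordinate of $H$ decreases, and the sum of the coordinates grows by at most $\frac{m}{m+1}\delta$.
Changing one coordinate at a time, we obtain
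\[
\|H(z)-H(z')\|_1\ \leq\ \tfrac{m}{m+1}\,\|z-z'\|_1\qquad\forall z,z'\in\mathbb{R}^n_{\geq0}.
\]
Hence the fixed point $z^*$ is unique.
Since $\|z^*\|_1\leq M$, the iterate $H^r(0)$ is within distance $(\frac{m}{m+1})^rM$ of it.

It remains to recover $z^*$ exactly.
Sort the affine functions $0$ and $1-z_iw_{ij}/(C_iv_{ij})$, $(i,j)\in E$, by their values at $z^*$.
The vectors $z\geq0$ that weakly preserve this order form a polyhedron, on which $F$ is affine by \eqref{eq:formula}.
Adding the equations $F(z)=z$ gives a system of linear constraints of polynomial encoding length whose only solution is $z^*$.
By Cramer's rule, the coordinates of $z^*$ are rational with denominators at most $Q$, where $\log_2 Q$ is a fixed polynomial in the input length.

After $O(m\log(2+MQ))$ iterations the error is below $1/(2Q^2)$.
Each $z^*_i$ is then the only fraction with denominator at most $Q$ that is this close to the corresponding coordinate of the iterate, and continued fractions find it in polynomial time \cite[Chapter 6]{schrijver}.
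The iterates themselves have polynomial length.
Indeed, they stay in $[0,M]^n$, and the coefficients of all affine pieces of $H$ have a common denominator $D$ of polynomial length, so $D^rH^r(0)$ is integral.
\end{proof}

\begin{example}[Hiding an edge]
Take two bins of capacity $1$ and two items $A$ and $B$ of size $1$, with values $1$ and $2$ for both bins.
Bin $1$ is compatible only with $B$, and bin $2$ with both items.
The balanced targets are $(1,2/3)$, and Algorithm \ref{alg:main} gives bin $2$ one third of $A$ and one sixth of $B$.
If bin $2$ hides its edge to $A$, the targets become $(1,1/2)$.
Its share of $B$ grows to one quarter, but its fractional value falls from $2/3$ to $1/2$.
\end{example}

\end{document}
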